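\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Depth of GFCN: Bounds for Approximating Spectral Filters with Parallel Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph flow convolutional network (GFCN), introduced by Ji, Yang, Zhang and Tay, applies one dimensional convolutions along families of disjoint paths called parallel flows. Their simulation of a spectral filter of degree $n$ takes order $n$ layers. We study how far this depth can be reduced for polynomials of the normalized adjacency matrix, when a small fixed error is allowed in operator norm and the flows may be chosen for the graph and may overlap. On every bounded degree graph with $N$ vertices, $O(\log^4 n\log N)$ flows and depth $O(\log n)$ suffice for all diffusion filters, where polynomial acceleration gives depth of order $\sqrt n$. With $m$ flows, for $m$ above a polylogarithmic threshold, the worst-case depth is $\Theta(\lceil\log n/\log m\rceil)$ for diffusion filters and $\Theta(\lceil n/\log m\rceil)$ for the Chebyshev filter. The lower bounds hold on trees of maximal degree three. They allow nonlinearities, attention and any number of channels, but no fully connected layer. For an arbitrary bounded filter, we bound the depth from both sides by a local approximation degree. With a budget of order $n^8\log N$ flows, the two bounds differ by a factor $O(\log n)$ and a constant factor in the tolerance.
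\end{abstract}

\section{Introduction}

Let $G$ be a graph with normalized adjacency matrix $S$. A spectral filter sends a graph signal $X$ to $p(S)X$, where $p$ is a polynomial. Two families are widely used in graph convolutional networks (GCNs). One consists of the Chebyshev polynomials $\Ch_n$ \cite{Def16}. The other consists of the diffusion filters, such as powers of $S$, truncated PageRank and truncated heat kernels \cite{Gas19}.

Ji, Yang, Zhang and Tay \cite{Ji19} proposed a different architecture, called GFCN. It covers $G$ by parallel flows, convolves along the paths of each flow, and fuses the results at each vertex. Proposition~1 of their paper reproduces a filter of degree $n$ with $2(n-1)$ hidden layers. That construction uses 1D filters of length three, so the signal advances one edge at a time. A longer filter can carry it along a whole path, and a fusion is needed only to change paths. It is therefore natural to ask how many fusions a given spectral filter requires.

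For an illustration, take a large binary tree. A Chebyshev filter acts like a wave and carries a signal down exponentially many branches. A few flows can follow only a small fraction of these branches without changing paths often. A diffusion filter also has a large support. However, it averages the signal, and partial averages can be collected at a few vertices and sent on together.

We make this distinction quantitative for every filter. The relevant quantity is the degree needed to approximate $p$ on an interval whose length equals the distance from its center to $\{-1,1\}$. We call it the \emph{local degree}. Theorem~\ref{thm:up} constructs, on any graph, a linear GFCN whose depth is the local degree up to logarithmic factors. This depth does not depend on the number of vertices $N$, although the number of flows contains a factor $\log N$. Theorem~\ref{thm:low} gives a converse on a tree of maximal degree three, even for nonlinear networks. For diffusion and Chebyshev filters we obtain the worst-case depth up to a constant factor, when the maximal degree and the accuracy are fixed and there are enough flows.

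The standard way to save depth is to lower the degree of $p$. The monomial $x^n$ can be approximated to fixed accuracy in degree $\Theta(\sqrt n)$, and no lower \cite{New76,Sac14}. Recent depth analyses of graph networks also use Chebyshev acceleration \cite{Bia26,Rav26}. Together with \cite{Ji19}, it gives depth $O(\sqrt n)$ for diffusion, which is the best earlier bound for GFCN that we know. Rational filters \cite{Lev19,Sac14} need fewer terms, but each term is a linear system. Distributed Laplacian solvers handle such a system with $N^{o(1)}\log(1/\epsilon)$ aggregations over overlapping connected sets \cite{For21,Ana21}. That model is different: it also charges for preprocessing, and its overlapping sets need not split into few disjoint families.

The closest work to our construction is that of Pilavc{\i}, Amblard, Barthelm\'e and Tremblay \cite{Pil21}. Building on \cite{Ave18}, they estimate the resolvent of a Laplacian by averaging over the trees of a random forest. We use their estimator. We bound the sizes of its trees, implement it in few layers with shared 1D filters, and assemble a general filter from resolvents at logarithmically many scales.

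Section~\ref{sec:def} fixes the model and states the two main theorems. Section~\ref{sec:up} contains the construction. Section~\ref{sec:rev} develops the tools for lower bounds and treats diffusion and Chebyshev filters, and Section~\ref{sec:con} concludes. The two longer analytic proofs are in the appendices.

\section{Depth and local degree}\label{sec:def}

Throughout, $G=(V,E)$ is a connected, unweighted simple graph with $N\ge2$ vertices, degrees $d_v$ and maximal degree $\Delta$. We set $S=D^{-1/2}AD^{-1/2}$, where $A$ is the adjacency matrix and $D$ the degree matrix. Norms are Euclidean or operator norms, and $\log$ has base $2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\subsection{Networks on parallel flows}

We use the notions of \cite{Ji19} with boundary $V'=V$, which is the choice made there for GFCN. A \emph{path} is a connected subgraph with all degrees at most $2$; it may be a single vertex. A \emph{parallel flow} is a set of vertex-disjoint paths. A set of flows is a \emph{cover} if every edge lies on one of their paths. Different flows may overlap.

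\begin{Definition}
Fix parallel flows $\cP_1,\dots,\cP_m$, and call their members \emph{flow paths}.
\begin{enumerate}[(a)]
\item A \emph{round} maps a vector valued signal $X$ on $V$ to a vector valued signal $X'$. Each $X'(v)$ is a Borel function, which may depend on $v$, of the values of $X$ at $v$ and on the flow paths through $v$.
\item Suppose that no flow path is closed and that each is listed in order from one end. A matrix valued filter $h_i$ acts on every path $v_1,\dots,v_r$ of $\cP_i$ by
\[
(h_i*X)(v_a)=\sum_{b=1}^r h_i(a-b)X(v_b),
\]
and gives $0$ outside $\cP_i$. A round is \emph{linear} if $X'=\sum_i h_i*X$.
\item A \emph{GFCN of depth} $L\ge1$ is a composition $\Phi:\R^V\to\R^V$ of $L$ rounds. It is \emph{linear} if all its rounds are. It \emph{approximates} a matrix $M$ \emph{with error} $\epsilon$ if $\|\Phi(X)-MX\|\le\epsilon\|X\|$ for all $X$.
\end{enumerate}
\end{Definition}

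A linear round is a convolution layer with zero padding and one shared filter per flow, followed by sum fusion. Our constructions use only such rounds. Our lower bounds allow general rounds, which include activations, pooling, attention and skip connections. Fully connected layers are excluded, as in \cite[Proposition~1]{Ji19}, since one such layer computes any matrix.

Let $I_U$ be the coordinate projection onto $U\subseteq V$. For a flow $\cP$ without closed paths, let $\Sigma_{\cP}$ replace each value on a path of $\cP$ by the sum over that path, and every other value by $0$.

\begin{Lemma}\label{lem:basic}
Each of $I_U$ and $\Sigma_\cP$ is one linear round on one flow. If linear GFCNs of depths $L_i$ compute matrices $M_i$, then linear GFCNs compute their product in depth $\sum L_i$, any linear combination in depth $\max L_i$, and $M_i^\top$ in depth $L_i$. These use the given flows and the flow of all single vertices.
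\end{Lemma}
\begin{IEEEproof}
For $I_U$, use the flow of single vertices of $U$. For $\Sigma_\cP$, use the all-ones filter. A product is a concatenation. For a linear combination, pad the networks with identity rounds, run them in separate channels, and add in the last round. For a transpose, reverse the order of the rounds and replace each $h(a)$ by $h(-a)^\top$.
\end{IEEEproof}

\subsection{Local degree and the main theorems}

For $n\ge2$, let $\cB_n$ be the set of real polynomials of degree at most $n$ with $|p|\le1$ on $[-1,1]$.

\begin{Definition}
For $-1<a<1$, the \emph{window} $W_a$ is the closed interval with center $a$ and radius $(1-|a|)/2$. The \emph{local degree} $\kappa_\epsilon(p)$ is the least integer $K\ge0$ such that, on each window, $p$ is within $\epsilon$ of some polynomial of degree at most $K$.
\end{Definition}

We use four classical facts; see \cite[Chapter~4]{DeV93} and \cite[Theorem~8.2]{Tre13} for the first three.
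\begin{enumerate}[label=(F\arabic*)]
\item If $p\in\cB_n$, then $|p'|\le n^2$ on $[-1,1]$.
\item A polynomial of degree $K$ bounded by $1$ on $[-1,1]$ is bounded by $(1+2|\tau|)^K$ at each $\tau\in\mathbb C$.
\item Suppose $f$ is analytic and bounded by $B$ inside the ellipse with foci $\pm1$ and semi-axis sum $\varrho>1$. Then on $[-1,1]$ it is within $2B\varrho^{-K}/(\varrho-1)$ of a polynomial of degree at most $K$.
\item If $f$ is analytic and bounded by $B$ on a disc, its Taylor polynomial of degree $K$ has error at most $B2^{-K}$ on the concentric disc of half the radius.
\end{enumerate}

\begin{Example}\label{eg}\
\begin{enumerate}[(a)]
\item Call $p(x)=\sum_{i\le n}c_ix^i$ a \emph{diffusion filter} if $\sum|c_i|\le1$. It is bounded by $1$ on the complex unit disc, which contains the disc $|x-a|\le1-|a|$. By (F4), $\kappa_\epsilon(p)\le\lceil\log(1/\epsilon)\rceil$ for every $n$ and $\epsilon<1$.
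\item The polynomial $\Ch_n$ alternates between $1$ and $-1$ at $\lfloor n/3\rfloor$ or more points of $W_0$. Hence $\kappa_\epsilon(\Ch_n)\ge\lfloor n/3\rfloor-1$ for $\epsilon<1$.
\end{enumerate}
\end{Example}

\begin{Theorem}\label{thm:up}
Let $0<\epsilon\le1/2$, let $n,k\ge2$ and $K\ge\log(1/\epsilon)$ be integers, and put $\Lambda=\log(n\Delta/\epsilon)$. Every graph $G$ has a cover by at most
\[
Ck\Delta\,\epsilon^{-2}K^6\Lambda^4\log N
\]
parallel flows with the following property. For every $p\in\cB_n$ with $\kappa_\epsilon(p)\le K$, a linear GFCN on these flows, of depth at most $CK\lceil\Lambda/\log k\rceil$, approximates $p(S)$ with error $2\epsilon$.
\end{Theorem}
\begin{IEEEproof}
The proof occupies Section~\ref{sec:up}.
\end{IEEEproof}

The parameter $k$ trades flows for depth. The flows do not depend on $p$, so they can be fixed before the filter is learned.

\begin{Theorem}\label{thm:low}
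Let $p\in\cB_n$ and $0<\epsilon\le1/2$. There is a tree with $\Delta\le3$ and $\log N\le Cn^4/\epsilon^2$ on which every GFCN with $m$ flows and depth $L$ that approximates $p(S)$ with error $\epsilon$ satisfies
\[
\kappa_{2\epsilon}(p)\le C\bigl(L\log(2m)+\log(1/\epsilon)\bigr).
\]
\end{Theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:low}.
\end{IEEEproof}

\begin{Corollary}\label{cor:all}
Fix a degree bound $\Delta\ge3$ and $0<\epsilon\le1/2$. Allow $C'n^8\log N$ flows, where $C'=C'(\Delta,\epsilon)$ is large enough. For $p\in\cB_n$, the least depth that suffices to approximate $p(S)$ with error $\epsilon$ on all graphs of maximal degree at most $\Delta$ is
\[
\Omega\bigl(\kappa_{2\epsilon}(p)/\log n\bigr)\quad\text{and}\quad O\bigl(1+\kappa_{\epsilon/2}(p)\bigr).
\]
\end{Corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:up} with $k=n$ and tolerance $\epsilon/2$, noting that local degrees are at most $n$. On the tree of Theorem~\ref{thm:low}, the allowed number of flows has logarithm $O(\log n)$.
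\end{IEEEproof}

\section{A shallow GFCN based on random forests}\label{sec:up}

The construction has three components: sums over disjoint trees, resolvents built from such sums, and polynomials of resolvents.

\subsection{Sums over trees}

The first component is a $k$-ary version of heavy path decomposition \cite{Sle83}.

\begin{Lemma}\label{lem:tree}
Consider vertex-disjoint rooted subtrees of $G$, each with at most $\nu$ vertices. Let $\Gamma$ place the sum of a signal over each tree at its root, and $0$ at all other vertices. For an integer $k\ge2$, put $h=\lfloor\log_k\nu\rfloor$. Then a linear GFCN with $O(k\Delta(h+1))$ flows and depth $O(h+1)$ computes $\Gamma$.
\end{Lemma}
\begin{IEEEproof}
Give each root rank $h+1$. Give any other tree vertex rank $j$ if its number of descendants, itself included, lies in $[k^j,k^{j+1})$. Ranks do not decrease towards the root. For $j\le h$, a \emph{piece} is a component of the rank $j$ vertices within a tree. Its \emph{target} is the parent of its top vertex, and has rank above $j$.

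The vertices of a piece that have no child in the piece have disjoint sets of descendants. Each set has size at least $k^j$, so there are fewer than $k$ such vertices. The paths from them to the target cover the piece. A target serves at most $\Delta$ pieces, and the paths for different targets are disjoint. The paths for rank $j$ therefore form at most $k\Delta$ flows $\cP_i$.

Partition the set $U$ of rank $j$ vertices into sets $U_i$ lying on $\cP_i$. Let $U^+$ be the set of vertices of higher rank. The matrix
\[
\Gamma_j=I-I_U+\sum_i I_{U^+}\Sigma_{\cP_i}I_{U_i}
\]
moves the value at each rank $j$ vertex to its target. If $V_0$ is the set of all tree vertices, then $\Gamma=\Gamma_h\cdots\Gamma_0I_{V_0}$. Now apply Lemma~\ref{lem:basic}.
\end{IEEEproof}

\subsection{Resolvents}

Fix $\sigma\in\{1,-1\}$ and $t>0$, and let
\[
R=\bigl(I+t(I-\sigma S)\bigr)^{-1}.
\]
For each edge $e=uv$, put $b_e=\mathbf 1_u/\sqrt{d_u}-\sigma\mathbf 1_v/\sqrt{d_v}$, so that $\sum_eb_eb_e^\top=I-\sigma S$. Draw $F\subseteq E$ with probability proportional to
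\[
\wt(F)=t^{|F|}\det\bigl(b_e^\top b_f\bigr)_{e,f\in F}.
\]
Let $\Pi_F$ be the orthogonal projection onto $\{b_e:e\in F\}^\perp$.

If $\wt(F)>0$, the vectors $b_e$, $e\in F$, are independent. On a component of $(V,F)$ that is not a tree, they span all signals. On a tree component $T$, their orthogonal complement is spanned by a vector $z_T$ with entries $\pm\sqrt{d_v}$, $v\in T$. Writing $\vol(T)=\sum_{v\in T}d_v$, we get
\begin{equation}\label{eq:pi}
\Pi_F=\sum_{\text{tree components }T}\frac{z_Tz_T^\top}{\vol(T)}.
\end{equation}
Let $T(v)$ be the tree component containing $v$, or the empty set if there is none.

Part (a) of the next lemma is known. For $\sigma=1$ it is the unbiasedness of the estimator in \cite{Pil21}, and in general it is the mean projection formula for determinantal sampling (see \cite{Der20}). Such measures for signed Laplacians appear in \cite{Ken11}.

\begin{Lemma}\label{lem:forest}
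We have \textup{(a)} $\E\,\Pi_F=R$, and \textup{(b)} $\E\vol(T(v))\le\Delta(1+t)^2$ for every $v$.
\end{Lemma}
\begin{IEEEproof}
(a) Expansion into principal minors gives $\det R^{-1}=\sum_F\wt(F)$. Apply the same expansion after adding a vector $X$ to the vectors $\sqrt t\,b_e$:
\[
\det(R^{-1}+XX^\top)=\sum_F\wt(F)\bigl(1+X^\top\Pi_FX\bigr).
\]
The left side equals $(1+X^\top RX)\det R^{-1}$, which proves (a).

(b) By the Cauchy--Binet formula, a tree component $T$ contributes the factor $\sum_{r\in T}\prod_{u\in T\setminus\{r\}}(t/d_u)$ to $\wt(F)$. We may thus regard every tree component as rooted, with a factor $t/d_u$ for each non-root vertex $u$. Let $P$ be the vertex set of the path from $v$ to its root, with $P=\emptyset$ if $T(v)=\emptyset$.

Take a rooted configuration and an edge $e$ of this path. Delete $e$ and make its end $w$ nearer to $v$ a root. The old weight is $t/d_w$ times the new one. The new configuration determines $w$ as the root of $v$. There are then at most $d_w$ choices for $e$, and $e$ determines the old configuration. Summing over all pairs gives $\E|P|\le1+t$.

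Next take a rooted configuration and $u\in T(v)\setminus P$. Delete the last edge $e$ of the path from $u$ to $P$, and root the detached tree at $u$. The old weight times $d_u$ equals the new weight times $t$, and $P$ is unchanged. The new configuration and $e$ determine $u$ and the old configuration. There are at most $\Delta|P|$ choices for $e$. Hence $\E\vol(T(v)\setminus P)\le t\Delta\,\E|P|$. Adding $\vol(P)\le\Delta|P|$ proves (b).
\end{IEEEproof}

\begin{Proposition}\label{prop:res}
Let $0<\delta\le1/2$, let $k\ge2$ be an integer, and put $\lambda=\log((2+t)\Delta/\delta)$. A linear GFCN with $O(k\Delta\lambda\delta^{-2}\log N)$ flows and depth $O(\lceil\lambda/\log k\rceil)$ computes a symmetric matrix $Q$ with $\|Q-R\|\le\delta$.
\end{Proposition}
\begin{IEEEproof}
Let $\nu=3\Delta(1+t)^2/\delta$. Obtain $\Pi_F'$ from \eqref{eq:pi} by dropping the trees of volume above $\nu$. Since $z_Tz_T^\top/\vol(T)\preceq I_T$, Lemma~\ref{lem:forest} and Markov's inequality give
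\[
0\preceq R-\E\,\Pi_F'\preceq\operatorname{diag}\bigl(\Pr[\vol(T(v))>\nu]\bigr)\preceq(\delta/3)I.
\]
We use the matrix Hoeffding inequality \cite[Theorem~1.3]{Tro12}: the average of $r$ independent, centered, symmetric $N\times N$ matrices of norm at most $1$ has norm at least $u$ with probability at most $2Ne^{-ru^2/8}$. So for $r=\lceil72\delta^{-2}\ln(4N)\rceil$, some average of $r$ samples of $\Pi_F'$ is within $\delta/3$ of $\E\,\Pi_F'$.

In each sample, round $1/\vol(T)$ down to a multiple $\omega_T$ of $2^{-b}$, where $b=\lceil\log(3\nu/\delta)\rceil$. This changes the sample by at most $\delta/3$ in norm. Let $Q$ be the average of the rounded samples.

Each rounded sample equals $D_z\Gamma^\top D_\omega\Gamma D_z$. Here $\Gamma$ comes from Lemma~\ref{lem:tree}, the diagonal matrix $D_z$ holds the entries of the retained vectors $z_T$, and the diagonal matrix $D_\omega$ holds $\omega_T$ at the root of $T$. The matrix $D_z$ is a linear combination of at most $2\Delta$ coordinate projections. By binary expansion, $D_\omega$ is a linear combination of $b+1$ of them. Lemmas~\ref{lem:basic} and~\ref{lem:tree} give the stated bounds.
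\end{IEEEproof}

\subsection{Assembling the filter}

For an integer $j$, define
\[
s_j=\frac{j+1/2}{10},\qquad a_j=\tanh s_j,\qquad y_j(x)=\frac{x-a_j}{1-a_jx}.
\]
The map $y_j$ preserves $[-1,1]$ and stretches $W_{a_j}$ to an interval of length at least a constant.

\begin{Lemma}\label{lem:glue}
Let $n,K,\epsilon,p$ be as in Theorem~\ref{thm:up}, and let $J=\lceil2+5\ln(2n^2/\epsilon)\rceil$. There are real polynomials $q_j$, $|j|\le J$, of degree at most $CK$ and bounded by $4$ on $[-1,1]$, such that
\[
\Bigl|p(x)-\sum_{|j|\le J}q_j(y_j(x))\Bigr|\le\frac{3\epsilon}2\qquad(-1\le x\le1).
\]
\end{Lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:glue}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:up}]
Local degrees are at most $n$, so we may assume $K\le n+\lceil\log(1/\epsilon)\rceil$. Fix $|j|\le J$. Put $\alpha=|a_j|$, $\sigma=\operatorname{sign}a_j$ and $t=\alpha/(1-\alpha)$. Then $\alpha>1/21$, $t\le Cn^2/\epsilon$, and
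\[
y_j(S)=\frac\sigma\alpha\bigl((1+\alpha)R-I\bigr).
\]
Replace $R$ by the matrix $Q$ of Proposition~\ref{prop:res}, and divide the result by $1+22\delta$. This gives a symmetric matrix $Y_j$ with $\|Y_j\|\le1$ and $\|Y_j-y_j(S)\|\le44\delta$.

For symmetric $Y,Y'$ of norm at most $1$, the Chebyshev recurrence gives
\[
\Ch_i(Y)-\Ch_i(Y')=\mathsf U_{i-1}(Y)(Y-Y')+2\sum_{l=1}^{i-1}\mathsf U_{i-1-l}(Y)(Y-Y')\Ch_l(Y').
\]
The polynomials of the second kind satisfy $|\mathsf U_l|\le l+1$ on $[-1,1]$, so this difference has norm at most $i^2\|Y-Y'\|$. The Chebyshev coefficients of $q_j$ are at most $8$ in absolute value. Therefore
\[
\|q_j(Y_j)-q_j(y_j(S))\|\le CK^3\delta.
\]
With $\delta=c\epsilon/(JK^3)$, the matrix $\sum_jq_j(Y_j)$ is within $2\epsilon$ of $p(S)$.

Both $J$ and the parameter $\lambda$ of Proposition~\ref{prop:res} are $O(\Lambda)$. By Horner's rule and Lemma~\ref{lem:basic}, the sum is computed in depth $O(K\lceil\Lambda/\log k\rceil)$. It uses
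\[
O(Jk\Delta\Lambda\delta^{-2}\log N)=O(k\Delta\epsilon^{-2}K^6\Lambda^4\log N)
\]
flows, none of which depends on $p$. Adding the at most $2\Delta-1$ matchings of a greedy edge coloring makes them a cover.
\end{IEEEproof}

\section{Diffusion and Chebyshev filters revisited}\label{sec:rev}

\subsection{Limits of a shallow GFCN}

Fix $m$ flows and a depth $L$. Call $u$ and $v$ \emph{linked} if there is a sequence $u=v_0,\dots,v_L=v$ in which consecutive vertices are equal or lie on a common flow path. The output of a GFCN at $v$ depends only on the input at vertices linked to $v$.

The next lemma removes the nonlinearities. It is a case of the optimality of linear rules in minimax team decision problems \cite{Gat12}, and we include a short proof.

\begin{Lemma}\label{lem:lin}
If a GFCN $\Phi$ approximates $M$ with error $\epsilon$, then there is a real matrix $Z$, supported on linked pairs, with $\|Z-M\|\le\epsilon$.
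\end{Lemma}
\begin{IEEEproof}
By duality, it suffices to show $\tr(MY^\top)\le\epsilon$ for each $Y$ of trace norm $1$ that vanishes on linked pairs. Take a singular value decomposition $Y=\sum\lambda_ia_ib_i^\top$ and independent standard Gaussians $g_i$. Put $X'=\sum\sqrt{\lambda_i}g_ia_i$ and $X=\sum\sqrt{\lambda_i}g_ib_i$, so that $\E X'X^\top=Y$.

The centered Gaussian $X'(v)$ is uncorrelated with the values of $X$ at vertices linked to $v$, and hence independent of them. Thus $\E\langle X',\Phi(X)\rangle=0$, and
\[
\tr(MY^\top)=\E\langle X',MX-\Phi(X)\rangle\le\epsilon\,\E\bigl(\|X'\|\|X\|\bigr)\le\epsilon.
\]
\end{IEEEproof}

Let $G_{H,\ell}$ be the complete binary tree of height $H$ with every edge replaced by a path of $\ell$ edges. A \emph{junction of generation} $g$ is a vertex at distance $g\ell$ from the root. Call a path of this tree \emph{accessible} if its edges are covered by at most $L$ flow paths. The path between two linked vertices is accessible, and so are its subpaths.

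\begin{Lemma}\label{lem:count}
Let $o$ be a junction. Among the $2^j$ paths that descend $j$ generations from $o$, the fraction that is accessible is at most $(8m)^L2^{-j/2}$.
\end{Lemma}
\begin{IEEEproof}
Two paths in a tree meet in an interval. An accessible path can therefore be cut into $L$ consecutive, possibly empty segments, each lying on a flow path. For each segment, record its flow, the number of its edges that leave a junction downwards, and whether the first such edge goes left or right.

These data determine the path. There is no choice between junctions, and after the recorded edge the segment follows the unique path of its flow through that edge. The recorded numbers sum to $j$, so there are at most $(2m)^L\binom{j+L-1}{L-1}$ records. Finally, $\binom{j+L-1}{L-1}x^j\le(1-x)^{-L}\le4^L$ for $x=2^{-1/2}$.
\end{IEEEproof}

\subsection{Diffusion filters}

\begin{Corollary}\label{cor:diff}
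Fix a degree bound $\Delta\ge3$ and $0<\epsilon\le1/20$. The constants in \textup{(a)} depend on these.
\begin{enumerate}[(a)]
\item Every graph of maximal degree at most $\Delta$ has a cover by $O(\log^4n\log N)$ flows on which linear GFCNs of depth $O(\log n)$ approximate all diffusion filters of degree at most $n$ with error $\epsilon$. If $m\ge C'(\log^4n\log N)^2$ flows are allowed, depth $O(\lceil\log n/\log m\rceil)$ suffices.
\item For $n\ge600$, there is a binary tree with at most $\sqrt n$ vertices on which every GFCN with $m$ flows that approximates $((I+S)/2)^n$ with error $\epsilon$ has depth at least $c\log n/\log(2m)$.
\end{enumerate}
\end{Corollary}
\begin{IEEEproof}
(a) Use Example~\ref{eg}(a) and Theorem~\ref{thm:up} with tolerance $\epsilon/2$, taking $k=2$ or $k=\lfloor\sqrt m\rfloor$.

(b) Take $G_{H,1}$ with $H$ maximal subject to $12N^2\le n$. Then $H\ge2$ and $H\ge\frac12\log n-C$. The spectral gap of $S$ is at least the reciprocal of the diameter times the volume \cite[Lemma~1.9]{Chu97}, and hence at least $1/(2N^2)$. So $((I+S)/2)^n$ is within $e^{-3}<1/20$ of $zz^\top$, where $z(v)=\sqrt{d_v/\vol(V)}$. Lemma~\ref{lem:lin} gives a matrix $Z$, supported on linked pairs, with $\|Z-zz^\top\|\le1/10$.

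Suppose that $(8m)^L2^{-H/2}\le1/4$. Let $U$ consist of the leaves in the left subtree whose path to the root is not accessible, and let $U'$ be the right subtree. Then $Z$ vanishes on $U\times U'$. Lemma~\ref{lem:count} gives $|U|\ge2^{H-2}$. Since $\vol(V)<2^{H+2}$, we have $\|I_Uz\|\ge1/4$, and also $\|I_{U'}z\|\ge1/2$. The $U\times U'$ block of $zz^\top$ thus has norm at least $1/8$, a contradiction. Hence $L\log(8m)>H/2-2$. Together with $L\ge1$, this proves (b).
\end{IEEEproof}

\subsection{Chebyshev filters}

\begin{Corollary}\label{cor:cheb}\
\begin{enumerate}[(a)]
\item If $\Delta\ge2$ and $m\ge\Delta^C$, every polynomial filter of degree at most $n$ is computed exactly by a linear GFCN with at most $m$ flows and depth $O(\lceil n\log\Delta/\log m\rceil)$.
\item For each $n\ge2$, there is a tree with $\Delta\le3$ on which every GFCN with $m$ flows that approximates $\Ch_n(S)$ with error $1/4$ has depth at least $cn/\log(2m)$.
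\end{enumerate}
\end{Corollary}
\begin{IEEEproof}
(a) Let $b\ge2$ be even. A walk of length $i\le b$ from $u$ to $v$ contributes to $(S^i)_{vu}$ a weight determined by its sequence of vertex degrees. Assign to the walk a shortest path from $u$ to $v$. Sort the walks into $\Delta^{O(b)}$ classes by degree sequence and by the length of the assigned path. Each assigned path meets those of at most $\Delta^{O(b)}$ other walks, so greedy coloring splits each class into $\Delta^{O(b)}$ flows.

On a flow whose paths have $e$ edges, a filter supported at offset $e$ sends a multiple of the first value of each path to its last vertex, and does nothing else. One round on these $\Delta^{O(b)}$ flows therefore computes any filter of degree at most $b$. A real polynomial of degree at most $n$ is a product of $\lceil n/b\rceil$ such polynomials. Take $b$ as large as $m$ permits.

(b) Combine Theorem~\ref{thm:low} with Example~\ref{eg}(b).
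\end{IEEEproof}

In particular, with a bounded number of flows, the linear depth in \cite[Proposition~1]{Ji19} is optimal for general filters, even if constant error and nonlinear layers are allowed. Table~\ref{tab} compares the bounds.

\begin{table}[!htb]
\caption{Worst-case depth for fixed $\Delta\ge3$ and small fixed error, with $m$ as in Corollaries~\ref{cor:diff} and~\ref{cor:cheb}.}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\emph{Filter of degree $n$} & \emph{Simulation in \cite{Ji19}} & \emph{Polynomial acceleration} & \emph{Optimal GFCN}\\
\hline\hline
Diffusion & $O(n)$ & $\Theta(\sqrt n)$ & $\Theta(\lceil\log n/\log m\rceil)$\\
\hline
Chebyshev & $O(n)$ & $\Theta(n)$ & $\Theta(\lceil n/\log m\rceil)$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

We bounded the depth that a GFCN needs for a spectral filter, from above and below, by the local degree of the filter. At fixed accuracy on bounded degree graphs, polylogarithmically many flows reduce the depth of diffusion filters exponentially. For Chebyshev filters, $m$ flows save only a factor of order $\log m$ in the worst case. For general filters we have not closed the logarithmic gap in Corollary~\ref{cor:all}, and we do not claim that the number of flows in Theorem~\ref{thm:up} is optimal.

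\appendices

\section{Proof of Lemma~\ref{lem:glue}}\label{app:glue}

We join local approximations by a partition of unity made from the standard majority polynomials. By continuity it suffices to consider $x=\tanh s$ with $s\in\R$. Then $y_j(x)=\tanh(s-s_j)$.

We use the indices $-J-1\le j\le J$. Call $j$ \emph{far right} of $s$ if $j\ge-J$ and $s<s_j-1/10$. Call it \emph{far left} if $j<J$ and $s>s_j+1/5$. Otherwise call it \emph{near}.

\emph{Step 1: local polynomials.} We find real polynomials $P_j$ of degree $O(K)$ such that
\begin{equation}\label{eq:loc}
|p(x)-P_j(y_j(x))|\le9\epsilon/8\ \text{ if $j$ is near},\qquad |P_j(y)|\le C^K\ \text{ for complex }|y|\le2.
\end{equation}
At the two ends take $P_J=p(1)$ and $P_{-J-1}=p(-1)$. If $\pm s\ge(J-2)/10$, then $1\mp x\le2e^{-2|s|}\le\epsilon/n^2$. So (F1) gives \eqref{eq:loc} for these indices.

Let $-J\le j<J$ and $a=a_j$. If $j$ is near, then $|s-s_j|\le1/5$, and so $|y_j(x)|\le1/4$. The logarithmic derivatives of $1\pm\tanh s$ are at most $2$ in absolute value, and $e^{2/5}<3/2$. Hence also $x\in W_a$.

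Choose a real polynomial $P$ of degree at most $K$ within $\epsilon$ of $p$ on $W_a$. For complex $|y|\le1/2$, the inverse map $x(y)=(y+a)/(1+ay)$ satisfies
\[
|x(y)-a|=\frac{|y|(1-a^2)}{|1+ay|}\le2(1-|a|).
\]
By (F2), $|P(x(y))|\le2\cdot9^K$ on this disc. By (F4) and $K\ge\log(1/\epsilon)$, a Taylor polynomial $P_j$ of $P(x(y))$, of degree $O(K)$, has error at most $\epsilon/8$ for $|y|\le1/4$. Its $i$th coefficient is at most $2\cdot9^K2^i$ in absolute value. This proves \eqref{eq:loc}.

\emph{Step 2: a partition of unity.} For an integer $M\ge1$, let
\[
\beta(y)=\sum_{i=M+1}^{2M+1}\binom{2M+1}{i}\Bigl(\frac{1+y}2\Bigr)^i\Bigl(\frac{1-y}2\Bigr)^{2M+1-i}.
\]
It increases from $0$ to $1$ on $[-1,1]$, and $\beta(y)+\beta(-y)=1$. Bounding the terms gives $\beta(y)\le(1-y^2)^M$ on $[-1,0]$, and $|\beta(y)|\le4^{2M+1}$ for complex $|y|\le3$. Define
\[
\chi_{-J-1}=1-\beta(y_{-J}),\qquad\chi_j=\beta(y_j)-\beta(y_{j+1})\ \ (-J\le j<J),\qquad\chi_J=\beta(y_J).
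\]
These functions are nonnegative and sum to $1$.

Put $\eta=\tanh(1/10)$. The sum of $\chi_j$ over the far right indices telescopes and is at most $\beta(-\eta)\le(1-\eta^2)^M$. The same holds for the far left indices. Choose $M=O(K)$ so that $2(1+C^K)(1-\eta^2)^M\le\epsilon/8$, with $C$ as in \eqref{eq:loc}. Then
\begin{equation}\label{eq:pou}
\Bigl|p-\sum_j\chi_jP_j(y_j)\Bigr|\le5\epsilon/4,
\end{equation}
and every term of the sum is at most $2$ in absolute value.

\emph{Step 3: one variable per term.} For $-J\le j<J$ we have $y_{j+1}=(y_j-\eta)/(1-\eta y_j)$. The $j$th term in \eqref{eq:pou} is therefore $f_j(y_j)$, where
\[
f_j(y)=\Bigl(\beta(y)-\beta\Bigl(\frac{y-\eta}{1-\eta y}\Bigr)\Bigr)P_j(y).
\]
For $|y|\le2$ the fraction has modulus below $3$. So $f_j$ is analytic and bounded by $C^K$ on this disc. It vanishes at $\pm1$, so by the maximum principle $f_j(y)/(1-y^2)$ obeys the same bound. Apply (F4) to this quotient and multiply back. We get a real polynomial $q_j$ of degree $O(K)$ with
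\[
|q_j(y)-f_j(y)|\le\frac{\epsilon}{100}(1-y^2)\qquad(-1\le y\le1).
\]
Since $\sum_j(1-y_j^2)\le1+10\int_\R\operatorname{sech}^2s\,ds=21$, these errors sum to less than $\epsilon/4$.

The two end terms are already polynomials bounded by $1$. Set $q_J=p(1)\beta$, and add $p(-1)(1-\beta)$ to $q_{-J}$. All the $q_j$ are now bounded by $4$, and the total error is at most $3\epsilon/2$.

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

We test the network on approximate eigenvectors of a subdivided binary tree. Its response extends analytically to a neighborhood of a window, with a bound that depends only on $m$ and $L$.

\emph{Step 1: the tree.} We may assume $\kappa_{2\epsilon}(p)\ge1$. Choose a window $W_a$ on which degree $\kappa_{2\epsilon}(p)$ is needed. On a tree, a diagonal sign matrix conjugates $S$ to $-S$ and preserves supports. Replacing $p(x)$ by $p(-x)$ if necessary, we may thus assume $a\ge0$. By (F1), $1-a>4\epsilon/n^2$, as otherwise a constant would approximate $p$ on $W_a$.

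Write $W_a=\{\cos\theta:\theta_1\le\theta\le\theta_2\}$, where $0<\theta_1\le\pi/3$. We have
\[
1-\cos\theta_2=3(1-\cos\theta_1)\le1-\cos2\theta_1,
\]
so $\theta_2\le2\theta_1\le2\pi/3$. Also $\theta_2^2\ge2(1-\cos\theta_2)=3(1-a)$. Let $\ell=\lfloor5\pi/(6\theta_2)\rfloor\ge1$. Then $5\pi/12\le\ell\theta_2\le5\pi/6$, and consequently
\begin{equation}\label{eq:ell}
\ell\theta\in[\pi/6,5\pi/6]\ \text{ for }\theta_1\le\theta\le\theta_2,\qquad\ell\sqrt{1-a}\le2.
\end{equation}
Take $G=G_{H,\ell}$ with $H=\lceil C_0n^4/\epsilon^2\rceil$, for a large absolute constant $C_0$. Since $\ell\le n/\sqrt\epsilon$, we have $\log N=O(n^4/\epsilon^2)$.

Given a GFCN as in the theorem, let $Z$ be the matrix from Lemma~\ref{lem:lin}. Then $\|Z-p(S)\|\le\epsilon$ and $\|Z\|\le3/2$.

\emph{Step 2: decay between generations.} For $0\le g<H$ and $1\le i\le\ell$, let $e_{g,i}$ be the unit vector proportional to the indicator of the $2^{g+1}$ vertices at distance $g\ell+i$ from the root. These vertices, over all $i$, form \emph{block} $g$. Define the $\ell\times\ell$ matrices $Z_{gg'}=(e_{g,i}^\top Ze_{g',i'})_{i,i'}$. We claim that
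\begin{equation}\label{eq:decay}
\|Z_{gg'}\|\le2(8m)^{L/2}\,2^{-|g-g'|/4}.
\end{equation}

This is clear for $g=g'$. Let $g<g'$, and suppose a vertex of block $g'$ is linked to a vertex of block $g$. Then the path between its ancestor junctions of generations $g+1$ and $g'$ is accessible. By Lemma~\ref{lem:count}, all such vertices lie below a fraction at most $\rho=(8m)^L2^{-(g'-g-1)/2}$ of the junctions of generation $g'$. A vector in the span of the $e_{g',i}$ has the same norm below each of these junctions. Both $Z_{gg'}$ and $Z_{g'g}$ therefore have norm at most $\|Z\|\sqrt\rho$, which gives \eqref{eq:decay}.

\emph{Step 3: approximate eigenvectors.} For $x=\cos\theta\in W_a$, put
\[
w=\ell\theta,\qquad\phi=\arccos\bigl(3\cos w/\sqrt8\bigr),\qquad\gamma=2^{-1/2}e^{\ii\phi}.
\]
By \eqref{eq:ell}, $\phi$ is real and $\sin^2\phi\ge5/32$. Define a function of the distance from the root by
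\[
f(g\ell+i)=\gamma^g\bigl(\sin((\ell-i)\theta)+\gamma\sin(i\theta)\bigr)\qquad(0\le i\le\ell).
\]
The two expressions at a junction agree. Between junctions, $f(r-1)+f(r+1)=2xf(r)$. At an interior junction $r=g\ell$, the identity $\gamma^{-1}+2\gamma=3\cos w$ gives
\[
f(r-1)+2f(r+1)=3\gamma^g\bigl(\sin((\ell-1)\theta)+\cos w\sin\theta\bigr)=3xf(r).
\]
Thus $Af=xDf$ except at the root and the leaves.

Let $c_i=\sqrt2$ for $i<\ell$ and $c_\ell=\sqrt3$. Set
\[
\xi_i^\pm=c_i\bigl(\sin((\ell-i)\theta)+2^{-1/2}e^{\pm\ii\phi}\sin(i\theta)\bigr),\qquad\psi=\sum_{g,i}e^{\ii g\phi}\xi_i^+e_{g,i}.
\]
Except at the root and the leaves, $\psi=2^{-1/2}D^{1/2}f$. So $(S-xI)\psi$ is supported at distances $0$, $1$, $H\ell-1$ and $H\ell$ from the root. The matrix $S$ acts tridiagonally on the normalized indicators of the distance classes, and $|\xi_i^+|\le3$. Hence $\|(S-xI)\psi\|\le C$.

Taking imaginary parts gives $|\xi_i^+|^2\ge\sin^2\phi\,\sin^2(i\theta)$. For $i\ge\ell/2$ we have $i\theta\in[\pi/12,5\pi/6]$. Therefore
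\begin{equation}\label{eq:den}
\|\psi\|^2/H=(\xi^-)^\top\xi^+\ge c\ell.
\end{equation}
By (F1) and the spectral theorem, $\|(p(S)-p(x)I)\psi\|\le Cn^2$. For $C_0$ large, this is at most $(\epsilon/2)\|\psi\|$. It follows that
\begin{equation}\label{eq:resp}
\Psi(x)=\frac{\psi^*Z\psi}{\|\psi\|^2}=\frac1H\sum_{g,g'}e^{\ii(g'-g)\phi}\,\frac{(\xi^-)^\top Z_{gg'}\xi^+}{(\xi^-)^\top\xi^+}
\end{equation}
satisfies $|\Psi-p|\le3\epsilon/2$ on $W_a$.

\emph{Step 4: analytic continuation.} Write $x=a+\tau(1-a)/2$, so that $W_a$ corresponds to $\tau\in[-1,1]$. For complex $|\tau|\le3/2$ we have $1-|x|\ge(1-a)/4$. On this disc $w=\ell\arccos x$ is analytic, and by \eqref{eq:ell},
\[
\Bigl|\frac{dw}{d\tau}\Bigr|=\frac{\ell(1-a)}{2|1-x^2|^{1/2}}\le\ell\sqrt{1-a}\le2.
\]
The angle $\phi$ is a fixed analytic function of $w$ near $[\pi/6,5\pi/6]$, and is real on that interval. Also $i\theta=(i/\ell)w$. So there is a complex neighborhood of $[-1,1]$, independent of all parameters, on which $\phi$ and the $\xi_i^\pm$ are analytic in $\tau$, with
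\[
|e^{\pm\ii\phi}|\le2^{1/8},\qquad|\xi_i^\pm|\le C.
\]

The function $(\xi^-)^\top\xi^+/\ell$ is bounded by $C$ on this neighborhood, and is at least $c$ on $[-1,1]$ by \eqref{eq:den}. Cauchy's estimate bounds its derivative. Its modulus is therefore at least $c/2$ inside a smaller ellipse with foci $\pm1$, whose parameter $\varrho>1$ is an absolute constant. Inside this ellipse the right side of \eqref{eq:resp} is analytic, and \eqref{eq:decay} gives
\[
|\Psi|\le C(8m)^{L/2}\sum_{j\in\mathbb Z}2^{|j|/8}2^{-|j|/4}\le C(8m)^{L/2}.
\]
By (F3), a polynomial of degree at most $C(L\log(2m)+\log(1/\epsilon))$ is within $\epsilon/2$ of $\Psi$ on $W_a$. Its real part is within $2\epsilon$ of $p$ there. The theorem follows from the choice of $W_a$.

\end{document}
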